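# Conservative Learning by Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapur and Bilardi characterized, by means of least upper bound functions, the indexed families that prudent conservative learners can learn exactly from positive data. Their theorem covers learners with and without consistency and responsiveness. A short proof of all four cases is given here. The learner lists its candidate guesses in the order in which the data produce them, and outputs the first one that contains the data. Because no candidate can overtake an earlier one, this rule is already conservative, and it converges by Gold's argument for identification by enumeration.

## 1 Introduction

Gold (1967) introduced *identification by enumeration*: fix a list of hypotheses and always guess the first one that agrees with the data. With positive data only, the method fails if a proper superset of the target precedes the target, since such a guess is never refuted. Angluin (1980) characterized learnability from positive data by means of finite *tell-tale* sets. She also studied *conservative* learners, which abandon a guess only when it is refuted.

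The main theorem of Kapur & Bilardi (1990, Theorem 3; journal version 1995) characterizes four types of prudent, exact conservative learning by the existence of a function that computes least upper bounds. Their proof converts this function into one with an additional stability property and builds a learner from the result. Lange & Zeugmann (1992) and Zeugmann, Lange & Kapur (1995) gave closely related characterizations by computable finite tell-tales. (See Lange, Zeugmann & Zilles (2008) for a survey.) Their argument is the simplest earlier one known to us. These constructions all search the hypotheses in an order fixed in advance, and need a further device to make the search conservative.

We let the text determine the order. Gold's rule then works without any such device. The rule and its convergence argument are Gold's, and the view that learning should reduce to enumeration of a suitable list is due to Wiehagen (1991). The fact that a conservative learner never guesses a proper superset of its target goes back to Angluin (1980), and is the *subset principle* of Berwick (1985). Kötzing & Palenta (2016) showed, for recursively enumerable hypotheses, that forbidding such guesses is exactly as restrictive as conservativeness. Our contribution is the proof by order of arrival, together with a converse that needs no case distinction.

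Section 2 gives the definitions. Section 3 proves the theorem from the definitions alone and recovers its two corollaries. Section 4 compares the proof with the earlier ones.

## 2 Background

We use the model of Kapur & Bilardi (1990). Fix a finite alphabet $\Sigma$, and let $Z_+$ be the positive integers. For $I\in Z_+$, let $W_I\subseteq\Sigma^*$ be the language accepted by the $I$th Turing machine, and put $W_0=\emptyset$. The index $I$ is *total* if its machine always halts and $W_I\neq\emptyset$. We say that $I$ *covers* a set $A$ if $A\subseteq W_I$. This is decidable when $A$ is finite and $I$ is total or $0$.

An *indexed family* is a class $F=\{W_{I_1},W_{I_2},\ldots\}$, where $I_1,I_2,\ldots$ is a recursive enumeration of total indices. Let $\Delta$ consist of the non-empty finite sets of strings, and $\Delta_F$ of those contained in some member of $F$. A language $L\in F$ is a *least upper bound (l.u.b.)* of $S$ in $F$ if it is minimal under inclusion among the members of $F$ containing $S$.

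A *text* for $L$ is an infinite sequence $t=t_1,t_2,\ldots$ whose set of terms is $L$. Its prefix of length $n$ is written $\bar t_n$, and the set of terms of a finite sequence $\sigma$ is $\mathit{content}(\sigma)$. An *inductive inference machine (IIM)* $M$ is an algorithm that, at stage $n$, reads $t_n$ and, if it completes the stage, outputs a number $M(\bar t_n)$. This number is either a total index or $0$, which means no guess.

The machine *learns* $L$ if, on every text $t$ for $L$, there is an $m$ such that $W_{M(\bar t_m)}=L$ and $M(\bar t_n)\in\{M(\bar t_m),0\}$ for all $n>m$. The languages it learns form $\mathrm{LEARN}(M)$, and the languages named by its non-zero outputs form $\mathrm{GUESS}(M)$. Thus $\mathrm{LEARN}(M)\subseteq\mathrm{GUESS}(M)$. The machine is *prudent* if equality holds, and it learns $F$ *exactly* if $\mathrm{LEARN}(M)=F$. Further, $M$ is

- *conservative* if $M(\bar t_{n+1})=M(\bar t_n)$ whenever $M(\bar t_n)$ is defined and covers $\mathit{content}(\bar t_{n+1})$;
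- *consistent* if every non-zero output $M(\bar t_n)$ covers $\mathit{content}(\bar t_n)$;
- *responsive* if $M(\bar t_n)$ is defined and non-zero whenever $\mathit{content}(\bar t_n)\in\Delta_{\mathrm{GUESS}(M)}$.

**Definition 1.** Every conservative IIM has *type 0*. It has *type 1* if it is also consistent, *type 2* if it is also responsive, and *type 3* if it is both. The families learned exactly by prudent IIMs of type $X$ form the class $\Phi_X^{ep}$.

## 3 Characterization by Least Upper Bound Functions

We first recall the functions that appear in the theorem.

**Definition 2.** A partial recursive $f:\Delta\times Z_+\to Z_+\cup\{0\}$ is an *l.u.b. function of type $X$* for $F$ if, for all $S\in\Delta_F$ and $k\in Z_+$:

1. $f(S,k)$ is defined, and is $0$ or a total index for a member of $F$;
2. if $f(S,k)$ covers $S$, then $W_{f(S,k)}$ is an l.u.b. of $S$ in $F$;
3. if $X\in\{1,3\}$, then $f(S,k)$ is $0$ or covers $S$; if $X\in\{2,3\}$, then $f(S,k)\neq0$.

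It is *full-range* if every $L\in F$ equals $W_{f(S,k)}$ for some non-empty finite $S\subseteq L$ and some $k$.

For $X=3$, condition 3 says that $f(S,k)$ covers $S$. With the definition of l.u.b. written out, condition 2 reads

$$L\in F\ \text{ and }\ S\subseteq L\subseteq W_{f(S,k)}\quad\Longrightarrow\quad W_{f(S,k)}=L. \tag{$*$}$$

**Theorem 1.** (Kapur & Bilardi (1990)) Let $F$ be an indexed family and $X\in\{0,1,2,3\}$. Then $F\in\Phi_X^{ep}$ if and only if $F$ has a full-range l.u.b. function of type $X$.

**Proof.** Part (a) proves necessity and part (b) proves sufficiency.

(a) *From a learner to a function.* Let $M$ have type $X$, with $\mathrm{LEARN}(M)=\mathrm{GUESS}(M)=F$. For $S\in\Delta$, list the infinitely many finite sequences with content $S$, by length and then lexicographically. Put

$$f(S,k)=M(\sigma),\quad\text{where $\sigma$ is the $k$th of these sequences.}$$

If $S\subseteq L\in F$, then $\sigma$ begins a text for $L$. Hence $M(\sigma)$ is defined, and condition 1 follows from $\mathrm{GUESS}(M)=F$. If $M(\sigma)$ covers $L$, then $M$, being conservative, repeats it forever on that text, so it is an index for $L$. This is $(*)$. The two clauses of condition 3 are the consistency and the responsiveness of $M$ on $\sigma$. Finally, $M$ guesses each $L\in F$ on some sequence of strings from $L$, and every sequence occurs in the list for its content. So $f$ is full-range.

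(b) *From a function to a learner.* Let $f$ be a full-range l.u.b. function of type $X$. The learner $M$ keeps a list of numbers, initially empty, with repetitions allowed. Write $S_n=\mathit{content}(\bar t_n)$.

> **Stage $n$.** Search the enumeration of $F$ until a language containing $S_n$ is found. Append to the list the values $f(D,k)$ for all non-empty $D\subseteq S_n$ and all $k\le n$, in any effective order. Output the first entry of the list that covers $S_n$. If there is none, output $f(S_n,1)$.

By condition 1, the stage is completed exactly when $S_n\in\Delta_F$, and every entry is $0$ or a total index for a member of $F$. Every output is an entry, including the default $f(S_n,1)$. So $M$ is an IIM and $\mathrm{GUESS}(M)\subseteq F$.

*$M$ learns $F$.* Run $M$ on a text for $L\in F$. Since $f$ is full-range, an entry covering $L$ is eventually appended. Let $I$ be the first such entry. It equals $f(D,k)$ for some $D\subseteq L$, so $W_I=L$ by $(*)$. The language of each of the finitely many earlier entries omits a string of $L$. Once these strings have been read and $I$ is on the list, $M$ outputs $I$ forever. Thus $F\subseteq\mathrm{LEARN}(M)\subseteq\mathrm{GUESS}(M)\subseteq F$, so $M$ is prudent and learns $F$ exactly.

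*$M$ has type $X$.* Suppose the output $I$ of stage $n$ covers $S_{n+1}$. Then $S_{n+1}\in\Delta_F$, and $I$ is the first entry covering $S_n$. The entries before it cannot cover $S_{n+1}$, and new entries go after it. So stage $n+1$ also outputs $I$, and $M$ is conservative. Every output either covers $S_n$, and is then non-zero, or equals $f(S_n,1)$. By condition 3, $M$ is therefore consistent if $X\in\{1,3\}$ and responsive if $X\in\{2,3\}$. □

The same constructions give the two corollaries that Kapur and Bilardi draw from their theorem.

**Corollary 1.** Let $F\in\Phi_X^{ep}$ be an indexed family. If $X=3$, or if all members of $F$ are infinite, then $F$ has a full-range l.u.b. function of type $X$ that is independent of $k$.

**Proof.** In part (a), order strings by length and then alphabetically, so that the first sequence with content $S$ lists $S$ in increasing order. It suffices to show that $(S,k)\mapsto f(S,1)$ is full-range. An infinite $L\in F$ is guessed on some prefix $\sigma$ of its increasing text, and $M(\sigma)=f(\mathit{content}(\sigma),1)$. If $L\in F$ is finite and $X=3$, then $f(L,1)$ covers $L$, and is an index for $L$ by $(*)$. □

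**Corollary 2.** An indexed family $F$ belongs to $\Phi_1^{ep}$ if and only if there is a recursive enumeration of pairs $(T_h,J_h)$ of finite sets and total indices such that $F=\{W_{J_1},W_{J_2},\ldots\}$ and each $W_{J_h}$ is an l.u.b. of $T_h$ in $F$.

**Proof.** Given a full-range l.u.b. function $f$ of type 1, enumerate the pairs $(S,f(S,k))$ with $S\in\Delta_F$ and $f(S,k)\neq0$. This is possible because $\Delta_F$ is recursively enumerable.

Conversely, given the pairs, use the learner of part (b), but append at stage $n$ the $J_h$ with $h\le n$ and $T_h\subseteq S_n$, and let the default output be $0$. On a text for $L\in F$, an index for $L$ is eventually appended. Any entry $J_h$ covering $L$ satisfies $T_h\subseteq L\subseteq W_{J_h}$, and so is an index for $L$. Exact prudent learning and conservativeness now follow as in part (b), and every non-zero output covers the data. □

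## 4 Order of Arrival versus a Fixed Order

Corollary 2 is essentially the tell-tale characterization of Lange, Zeugmann and Kapur, so it is a convenient setting for a comparison. The customary search looks for the *least* $h\le n$ such that

$$T_h\subseteq S_n\subseteq W_{J_h}.$$

This search is not conservative, because a pair with a small number can become eligible late. For example, take

$$T_1=\{b\},\quad W_{J_1}=\{a,b,c\},\qquad T_2=\{a\},\quad W_{J_2}=\{a,b,d\}.$$

On a text beginning $a,a,b$, the search selects $J_2$ at stage 2 and $J_1$ at stage 3, although $J_2$ has not been refuted.

Two remedies are in use. The first gives the learner two modes: it repeats its previous guess while that guess fits the data, and searches only otherwise (Zeugmann, Lange & Kapur, 1995). The limit of the learner then need not be the limit of the search, so convergence takes an argument of its own. One shows that only finitely many guesses can occur and that an abandoned guess never returns, and then that the limit is correct. The second remedy first enlarges the tell-tales, using those of earlier pairs, so that an earlier pair cannot displace an unrefuted guess (Lange & Zeugmann, 1996). Kapur & Bilardi (1990) use a two-mode learner, after rebuilding $f$ so that it reserves a finite set for each language.

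With the order of arrival, neither remedy is needed. In the example, $J_2$ is listed before $J_1$ and stays ahead of it. The learner has one selection rule, never consults its previous output, and uses $f$ as given. Its limit is named directly, as the first entry covering the target, so a single argument gives both convergence and correctness. The four types differ only in what is known about the default value $f(S_n,1)$. In the other direction, letting $k$ range over all sequences with a given content removes the need for canonical texts, and with it the separate treatment of finite and infinite languages.

The order of arrival makes the final index depend on the text, so this learner does not have the independence from the order of the data that Lange & Zeugmann (1996) obtain. Theorem 1 makes no such demand.

## References

ANGLUIN, D. (1980) Inductive inference of formal languages from positive data. *Information and Control*, 45, 117–135.

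BERWICK, R. (1985) *The Acquisition of Syntactic Knowledge*. MIT Press, Cambridge.

GOLD, E. M. (1967) Language identification in the limit. *Information and Control*, 10, 447–474.

KAPUR, S. & BILARDI, G. (1990) Language learning without overgeneralization. Technical Report TR 90-1168, Department of Computer Science, Cornell University. Journal version: *Theoretical Computer Science*, 141 (1995), 151–162.

KÖTZING, T. & PALENTA, R. (2016) A map of update constraints in inductive inference. *Theoretical Computer Science*, 650, 4–24. arXiv:1404.7527.

LANGE, S. & ZEUGMANN, T. (1992) Types of monotonic language learning and their characterization. *Proceedings of the Fifth Annual Workshop on Computational Learning Theory*, 377–390.

LANGE, S. & ZEUGMANN, T. (1996) Set-driven and rearrangement-independent learning of recursive languages. *Mathematical Systems Theory*, 29, 599–634.

LANGE, S., ZEUGMANN, T. & ZILLES, S. (2008) Learning indexed families of recursive languages from positive data: a survey. *Theoretical Computer Science*, 397, 194–232.

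WIEHAGEN, R. (1991) A thesis in inductive inference. *Nonmonotonic and Inductive Logic*, Lecture Notes in Artificial Intelligence 543, Springer, 184–207.

ZEUGMANN, T., LANGE, S. & KAPUR, S. (1995) Characterizations of monotonic and dual monotonic language learning. *Information and Computation*, 120, 155–173.
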